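# THE OPTIMAL CONVERGENCE FACTOR OF INERTIAL HARD THRESHOLDING PURSUIT FOR SMALL RESTRICTED ISOMETRY CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial terms are added to hard thresholding pursuit (HTP) to make it converge faster. We determine how much they can gain in the worst case, uniformly in the sparsity $k$, when $\delta_{3k}\le\delta$ and $\delta\to0$. For any number of heavy-ball terms with constant coefficients at least $-1/2$, and any constant step size in $(0,1/\delta]$, the linear convergence factor is at least $(\kappa-o(1))\delta$, where
$$\kappa=\frac1{2\pi}\int_0^{2\pi}\sqrt{1+\cos^2\theta}\,d\theta=1.2160\ldots$$
This constant is sharp. HTP itself has factor at most $\kappa\delta+O(\delta^2)$, which improves Foucart's constant $\sqrt2$. For step size $\alpha\in[1/2,2]$ and inertial coefficients $\beta,\gamma\in[0,1/4]$, the factor of the two-step algorithm A²HTP has exact order $\delta+(\beta\delta)^{1/2}+(\gamma\delta)^{1/3}$. Finally, for known $\delta$ and exact measurements, a two-step memory of the unthresholded points lowers the constant to at most $(1+\sqrt2)/2=1.2071\ldots$

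**Keywords.** Compressed sensing; Hard thresholding pursuit; Lower bound; Multi-step inertia.

**2020 MSC.** 65K05, 90C26, 94A12.

## 1. Introduction

**1.1. Research background.** Polyak's heavy-ball term [9] accelerates gradient descent on strongly convex quadratics. Sparse recovery also has a quadratic objective, so it is natural to add such terms to thresholding algorithms. Sun, Zhou, Zhao and Meng [10] added one to Foucart's HTP [3]. Hu, Zhang, Zhang, Zheng and Duan [5] added a second.

Both papers report gains in experiments, but neither proves a smaller convergence factor than the one known for HTP. We ask how far the factor in [5, Theorem 3.4] can be reduced by a better proof, better parameters or further inertial terms.

**1.2. Problem model.** A $k$-sparse vector $x\in\mathbb R^n$ is to be recovered from $y=Ax+v$, where $A\in\mathbb R^{m\times n}$ has restricted isometry constant $\delta_{3k}\le\delta$. For an algorithm with fixed parameters, define the *worst-case factor*
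$$\tau(\delta)=\limsup_{p\to\infty}\Big(\sup\frac{\|x-x^p\|_2}{\|x\|_2}\Big)^{1/p}.\tag{1.1}$$
The supremum is over all $m,n,k$, all such $A$, all nonzero $k$-sparse $x$ and all ways of breaking ties, with $v=0$ and zero initial points. Any bound $\|x-x^p\|_2\le C\mu^p\|x\|_2$ with $C$ independent of the instance, as in [3, 5, 10], must have $\mu\ge\tau(\delta)$.

**1.3. Algorithms.** Let $\mathscr L_k(u)$ be the index set of $k$ entries of $u$ of largest modulus. The algorithm of [5] is as follows.

> **Algorithm 1.1** (A²HTP)
>
> Step 1. Choose $\alpha,\beta,\gamma$ and $k$-sparse points $x^{-2},x^{-1},x^0$.
>
> Step 2. Set $u^p=x^p+\alpha A^T(y-Ax^p)+\beta(x^p-x^{p-1})+\gamma(x^{p-1}-x^{p-2})$.
>
> Step 3. Set $S^{p+1}=\mathscr L_k(u^p)$ and $x^{p+1}=\arg\min\{\|y-Az\|_2:\operatorname{supp}z\subseteq S^{p+1}\}$.
>
> Step 4. Increase $p$ and return to Step 2.

The case $\gamma=0$ is the algorithm of [10]. By HTP we mean $\alpha=1$, $\beta=\gamma=0$.

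For HTP, Foucart [3] proved $\tau(\delta)\le\sqrt2\,\delta/\sqrt{1-\delta^2}$. To our knowledge, $\sqrt2$ is still the best leading constant for this family. The analyses in [7, 10, 12] do not lower it, and the factor in [5, Theorem 3.4] exceeds both $2.6\,\delta_{3k}$ and $2\gamma^{1/3}$.

Zhao and Luo [13] showed that a single thresholding inequality is tight, which does not determine a rate over many steps. Goujaud, Taylor and Dieuleveut [4] proved non-acceleration of the heavy-ball method using nonquadratic objectives. Here the objective is quadratic, and the obstruction comes from support selection.

We prove the following for small $\delta$.

- HTP, and A²HTP with parameters sufficiently close to those of HTP, satisfy $\tau(\delta)\le\kappa\delta+O(\delta^2)$. The bound is stable under noise (Theorem 3.6).
- No number of inertial terms improves $\kappa$, provided that the coefficients are constant and at least $-1/2$, and $0<\alpha\le1/\delta$ (Theorem 3.7).
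- For $\alpha\in[1/2,2]$ and $\beta,\gamma\in[0,1/4]$, A²HTP has $\tau(\delta)\asymp\delta+(\beta\delta)^{1/2}+(\gamma\delta)^{1/3}$ (Theorem 3.8).
- If $\delta$ is known, remembering $u^{p-2}$ in place of past iterates gives a constant below $\kappa$ (Theorem 3.9).

The one-step estimates follow [3], and the idea of tracking when entries join the support appears in [1]. Banded Toeplitz matrices are a classical source of lower bounds [8], and frequency-domain arguments for momentum methods appear in [6].

## 2. Preliminaries

**2.1. Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm. The vector $z_W$ agrees with $z$ on $W$ and vanishes elsewhere. The mean of a $2\pi$-periodic function $f$ is $[f]$, and its Fourier coefficients are $f_j$. Put
$$w(\theta)=(1+\cos^2\theta)^{-1/2},\qquad\text{so that}\qquad \kappa=[1/w]=[w(1+\cos^2\theta)].$$
For $k$-sparse $x$, fix $S\supseteq\operatorname{supp}x$ with $|S|=k$. Set $E=A^TA-I$, $r^p=x-x^p$, $e_p=\|r^p\|$, $\nu=\|v\|$ and
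$$z^p=x^p+A^T(y-Ax^p)=x+Er^p+A^Tv.$$
If $x^p$ is the least-squares solution on $S^p$, the normal equations give
$$x^p=(z^p)_{S^p},\qquad A^T(y-Ax^p)=(z^p)_{\overline{S^p}}.\tag{2.1}$$

**2.2. Definition and lemmas.**

**Definition 2.1.** [2] The constant $\delta_s$ is the least number such that $|\|Az\|^2-\|z\|^2|\le\delta_s\|z\|^2$ for all $s$-sparse $z$.

**Lemma 2.2.** [3] *If $|W\cup\operatorname{supp}z|\le s$, then $\|(Ez)_W\|\le\delta_s\|z\|$ and $\|(A^Tv)_W\|\le\sqrt{1+\delta_s}\,\|v\|$.*

By (2.1) and Lemma 2.2, every iterate produced by Step 3 satisfies, for $\delta_{3k}\le\delta\le1/2$,
$$\|(r^p)_{S^p}\|\le\delta e_p+2\nu,\qquad e_p\le2\|x_{S\setminus S^p}\|+4\nu.\tag{2.2}$$

In a window of times ending at $N$, we sort the indices of $S$ by the last time they are missed:
$$M_p=(S\setminus S^p)\cap S^{p+1}\cap\dots\cap S^N,\quad U_p=\bigcup_{q=p}^NM_q,\quad T_p=S^p\setminus(S\setminus U_p).\tag{2.3}$$

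**Lemma 2.3.** *The sets $M_p$ are disjoint and $S\setminus S^p\subseteq U_p$. Moreover, $T_p\cap S\subseteq U_{p+1}$, and $|T_p|=|U_p|$ whenever $|S^p|=k$.*

*Proof.* An index of $S$ missed at time $p$ belongs to exactly one $M_q$, and $q\ge p$. Thus $S\setminus U_p\subseteq S^p$, which gives the cardinality. Finally, $T_p\cap S\subseteq U_p\cap S^p\subseteq U_{p+1}$. □

## 3. Main Results

**3.1. Algorithms.** The lower bound concerns the following extension of A²HTP.

> **Algorithm 3.1** (A$^d$HTP) Start from $x^{-d},\dots,x^0$, and replace Step 2 by
> $$u^p=x^p+\alpha A^T(y-Ax^p)+\sum_{j=1}^d\beta_j(x^{p-j+1}-x^{p-j}).$$

We assume throughout that $\alpha>0$ and $\beta_j\ge-1/2$. Put $\beta_j=0$ for $j>d$, $c_0=1+\beta_1$, and $c_j=\beta_{j+1}-\beta_j$ for $j\ge1$. Then
$$u^p=\alpha A^T(y-Ax^p)+\sum_{j=0}^dc_jx^{p-j},\qquad c_0+\dots+c_j\ge\tfrac12\quad(j\ge0).\tag{3.1}$$

Our second algorithm keeps its memory before thresholding, as linearized Bregman iterations do [11].

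> **Algorithm 3.2** (HTP with unthresholded memory) Given $\delta\ge\delta_{3k}$, start from $x^0=u^{-1}=u^{-2}=0$, and replace Step 2 by
> $$u^p=x^p+A^T(y-Ax^p)+\tfrac{\delta^2}{4}u^{p-2}.$$

**3.2. Lemmas.** The first two lemmas serve the upper bounds.

**Lemma 3.1.** *Consider A²HTP with $\alpha\in[1/2,2]$, $\beta,\gamma\in[0,1/4]$ and $\delta_{3k}\le\delta\le1/2$. Put $e_*=\max(e_{-2},e_{-1},e_0)$. For an absolute constant $C$, we have $e_p\le C(e_*+\nu)$ for $p\le3$, and*
$$e_{p+1}\le C\delta\big(e_p+(\beta+\gamma)e_{p-1}+\gamma e_{p-2}\big)+C\nu\qquad(p\ge3).\tag{3.2}$$

*Proof.* Let $p\ge3$. By (2.1) and (3.1), $u_i^p=\omega_ix_i+g_i$, where
$$|g_i|\le2|(z^p-x)_i|+(\beta+\gamma)|(z^{p-1}-x)_i|+\gamma|(z^{p-2}-x)_i|.$$
Here $\omega_i$ is $\alpha$ or $1+\beta$, plus one of $0,\gamma-\beta,-\gamma,-\beta$. Hence $\omega_i\ge1/4$. The selection rule gives $\|(u^p)_{S\setminus S^{p+1}}\|\le\|(u^p)_{S^{p+1}\setminus S}\|$, so
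$$\|x_{S\setminus S^{p+1}}\|\le8\|g_{S\cup S^{p+1}}\|.$$
Lemma 2.2 and (2.2) yield (3.2). For $p=0,1,2$, use the same argument with $\omega_i=1$ and $g=\alpha(r^p+Er^p+A^Tv)-\sum_jc_jr^{p-j}$. □

**Lemma 3.2.** *Let $M_1,\dots,M_N$ be disjoint nonempty sets. Put $m_p=|M_p|$ and $l_p=\sum_{q\ge p}m_q$, and assume $l_1\le k$. Let $a_p$ be a unit vector supported in $M_p$. For $2\le p\le N$, let $b_p$ vanish on $M_1\cup\dots\cup M_p$ and have exactly $n_p=\min(l_p,2m_p)$ nonzero entries, each of modulus $\sqrt{m_p}/n_p$. Then*
$$\sum_{p=2}^N\langle b_p-a_p,Ea_{p-1}\rangle\le\kappa\delta_{3k}N.\tag{3.3}$$

*Proof.* With $\zeta=\exp(\mathrm i\theta)$, put $a=\sum a_p\zeta^p$ and $b=\sum b_p\zeta^{p-1}$. These vectors are supported in a common set of at most $3k$ indices, and $\|a\|^2=N$ for every $\theta$. Since $E$ is symmetric, the left side of (3.3) equals $[\operatorname{Re}\langle b-a\cos\theta,Ea\rangle]$. This is at most
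$$\frac{\delta_{3k}}2\Big[w\|b-a\cos\theta\|^2+\frac Nw\Big]=\frac{\delta_{3k}}2\big(H+(2\kappa-w_0)N\big),$$
where $H=[w(\|b\|^2-2\cos\theta\operatorname{Re}\langle a,b\rangle)]$. It remains to show that $H\le w_0N$.

The odd Fourier coefficients of $w$ vanish. By the binomial series, the function
$$w(\theta+\pi/2)=\sqrt{2/3}\,\big(1-\tfrac13\cos2\theta\big)^{-1/2}$$
has nonnegative Fourier coefficients. Evaluating it at $\theta=0$, and also taking its constant term, gives
$$\Omega:=\sum_{j\ge1}|w_j|=\frac{1-w_0}2,\qquad w_0\ge\sqrt{2/3}>\frac45.$$

Put $\varepsilon_p=1-\|b_p\|^2=\min(l_{p+1}/l_p,1/2)$. Since $\langle b_p,a_q\rangle=0$ for $q\le p$,
$$H=w_0\sum_{p=2}^N(1-\varepsilon_p)+\sum_{q\ge p+2}\Big(2w_{q-p}\langle b_p,b_q\rangle-(w_{q-p}+w_{q-p+2})\langle b_p,a_q\rangle\Big).$$
For $q\ge p+2$ and $f\in\{a_q,b_q\}$, we claim that $|\langle b_p,f\rangle|\le(3\varepsilon_p+\varepsilon_{p+1})/2$. If $\varepsilon_p=1/2$, this follows from $\|b_p\|=2^{-1/2}<3/4$. Otherwise $n_p=l_p$, and $\|f\|_1\le\sqrt{m_q}$ gives
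$$|\langle b_p,f\rangle|\le\frac{\sqrt{m_pm_q}}{l_p}\le\sqrt{\frac{l_{p+2}}{l_p}}\le\sqrt{2\varepsilon_p\varepsilon_{p+1}}\le\frac{3\varepsilon_p+\varepsilon_{p+1}}2.$$
Therefore $H\le w_0N+(8\Omega-w_0)\sum\varepsilon_p$. Finally, $8\Omega-w_0=4-5w_0<0$. □

For the lower bounds, it is convenient to prescribe thresholds in place of $k$. Given $h_1,\dots,h_N>0$, the *threshold process* is A$^d$HTP with exact measurements, zero initial points, $S^0=\emptyset$ and
$$S^p=\{i:|u_i^{p-1}|>\alpha h_p\}.$$
Its *excess* at time $p$ is $D_p=|S^p|-\|x\|_0$. On a direct sum of instances, the process runs independently on each summand.

**Lemma 3.3.** *Let $\|A^TA-I\|\le\delta<1$ and $h_{p+1}\le th_p$, where $t<1$ and $4\alpha t^2<1$. Suppose that $D_1\ge\dots\ge D_N\ge0$. Then there are $k$ and a $k$-sparse extension $\tilde x$ of $x$ with*
$$\|\tilde x\|^2\le\|x\|^2+\sum_{p=1}^ND_ph_p^2$$
*such that A$^d$HTP for $(A\oplus I,\tilde x,k)$ reproduces the threshold process on the original coordinates up to time $N$, without ties.*

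*Proof.* Put $D_{N+1}=0$. For each $q$, adjoin $D_q-D_{q+1}$ coordinates with signal value $h_q$. Such a coordinate has score $\alpha h_q$ until it is selected, so it first enters at time $q+1$. It then stays, because for $p\ge q+2$ its score is at least $h_q/2>\alpha h_p$ by (3.1).

At every time the enlarged process therefore selects $\|x\|_0+D_p+(D_1-D_p)$ indices. This number is $k:=\|x\|_0+D_1=\|\tilde x\|_0$, so the selected set is $\mathscr L_k(u^{p-1})$. □

The next lemma shows that a large coefficient $c_j$ is harmful: it recalls wrong indices after a delay.

**Lemma 3.4.** *Let $\delta\le1/2$, $0<t\le1/4$ and $4\alpha t^2<1$. Suppose that integers $j\ge0$, $\ell\ge8$ and $R\ge1$ satisfy*
$$8R\le\ell^{j+1},\qquad \frac{20t}{\sqrt\ell}\le\delta\sqrt R\le1,\qquad10\alpha t^{j+1}<|c_j|\delta\sqrt R.\tag{3.4}$$
*Then A$^d$HTP has $\tau(\delta)\ge t/\sqrt\ell$.*

*Proof.* Replace $j$ by the largest index satisfying the last inequality. This preserves (3.4). Fix $N\ge j+2$. Put $h_p=t^p$ for $p\ge j+1$, and $h_{p-1}=20h_p/(\delta t)$ for $1\le p\le j+1$. Then $t^p\le h_p\le th_{p-1}$.

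*Cells.* A cell of type $q$ has coordinates $P\cup\{o\}\cup Q$, with standard basis vectors $f_i$. A *main cell* has $|P|=\ell R$ and $|Q|=R$. A *starting cell*, used only for $q\le j+1$, has $|P|=1$ and $Q=\emptyset$. The columns are
$$A_i=f_i\ \ (i\in P),\qquad A_o=f_o+\frac{\varepsilon}{\sqrt{|P|}}\sum_{i\in P}f_i,\qquad A_i=f_i+\frac{\varepsilon'}{\sqrt R}A_o\ \ (i\in Q),$$
where $\varepsilon=4h_q/(h_{q-1}\sqrt{|P|})$ and $\varepsilon'=\delta t^q/(5h_q)$. Both numbers are at most $\delta/5$. Hence $\|A-I\|\le0.42\,\delta$ and $\|A^TA-I\|\le\delta$.

The signal is $h_{q-1}/2$ on $P$, zero at $o$, and $h_q/2$ on $Q$. Thus
$$y=\frac{h_{q-1}}2\sum_{i\in P}f_i+\xi A_o+\frac{h_q}2\sum_{i\in Q}f_i,\tag{3.5}$$
where $\xi=\delta\sqrt R\,t^q/10\le h_q/10$ in a main cell and $\xi=0$ in a starting cell.

*The run of one cell.* The entries of $A^Ty$ lie in $[h_{q-1}/2,h_{q-1}]$ on $P$, in $[2h_q,3h_q]$ at $o$, and in $[h_q/2,h_q]$ on $Q$. So nothing is selected before time $q$, and $S^q=P\cup\{o\}$.

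The last sum in (3.5) is orthogonal to the selected columns. Hence $x^q$ is exact on $P$, $x_o^q=\xi$, and the score on $Q$ is $\alpha h_q/2>\alpha h_{q+1}$. By (3.1) and $4\alpha t^2<1$, all of $P\cup Q$ is selected from time $q+1$ on, and the iterates are then exact. Consequently $u_o^{q+i}=c_i\xi$ for all $i\ge0$. In a main cell, $o$ is selected at time $q+j+1$ and never later. In a starting cell, it is selected only at time $q$.

*Counting.* Take the direct sum of $\ell^{N-q}$ main cells of each type $q=1,\dots,N$. For $j+2\le p\le N$, put $L_p=\ell^{N-p+j+1}$. At time $p$:

- types $q<p-j-1$ contribute no excess;
- type $p-j-1$ contributes $L_p$;
- each cell of type $p-j-1<q<p$ contributes $0$ or $1$;
- each cell of type $p$ contributes $1-R$;
- each cell of type $q>p$ contributes $-(\ell+1)R$.

It follows that
$$L_p/2\le L_p-3R\ell^{N-p}\le D_p\le2L_p.$$
These excesses are positive and decreasing.

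A starting cell of type $q$ raises $D_q$ by one and leaves later excesses unchanged. For $q=j+1,\dots,1$ in turn, add the fewest such cells that make $D_q\ge D_{q+1}$. All multiplicities and excesses are $O(\ell^N)$, with constants independent of $N$. Lemma 3.3 now gives a signal of norm $O(\ell^{N/2})$. Its error at time $N$ is at least $t^N/2$, since the set $Q$ of the type-$N$ cell is missed. □

When the coefficients are small, we use an example in which the stored iterates vanish, to leading order, on every index still competing for selection.

**Lemma 3.5.** *For each $\rho\in(1,\kappa)$ there is $\delta_0>0$, depending only on $\rho$, with the following property. If $\delta\le\delta_0$, $\alpha\le1/\delta$ and*
$$|c_j|\le60\,\alpha(240\delta)^j\qquad\text{for all }j\ge0,\tag{3.6}$$
*then A$^d$HTP has $\tau(\delta)\ge\rho\delta$.*

*Proof. Constants.* Let $\varphi$ and $\psi$ be Fejér means, of the same order, of $-w\cos\theta$ and $w$. They are real even trigonometric polynomials, and $\varphi^2+\psi^2\le1$ by convexity. The polynomial $\varphi$ has only odd frequencies, and $\psi$ has only even ones. Also $|\psi_j|\le\psi_0$, since $\psi\ge0$.

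As the order grows, $\psi_0-\varphi_1\to\kappa$. Fix an order with $0<\rho+\varphi_1<\psi_0$. Then fix an integer $\ell\ge480^2$ and a number $\vartheta\in(0,1)$ such that
$$\max(\rho+\varphi_1,\ \psi_*/\ell)<\rho\vartheta<\psi_*,\qquad \psi_*:=\psi_0(1+4/\ell)^{-1/2}.\tag{3.7}$$
Implied constants below depend only on these choices, and vector estimates are entrywise.

*The instance.* For $0\le q\le N$, *level* $q$ consists of two blocks $M_q$ and $B_q$, of sizes $m_q=\ell^{N+1-q}$ and $m_q+4m_{q+1}$, where $m_{N+1}=1$. All blocks are disjoint. Let $a_q$ and $b_q$ be their indicator vectors, scaled to unit norm. Define a symmetric matrix $\Delta$, zero on the orthogonal complement of these vectors, by
$$\langle a_q,\Delta a_p\rangle=-\langle b_q,\Delta b_p\rangle=\varphi_{q-p},\qquad\langle b_q,\Delta a_p\rangle=\psi_{q-p-1}.$$
Pairing $a_p$ with $b_{p+1}$ shows that $\Delta$ is a compression of the block Laurent operator with symbol
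$$\begin{pmatrix}\varphi&\psi\\ \psi&-\varphi\end{pmatrix}.$$
Hence $\|\Delta\|\le1$. It couples only levels of opposite parity at bounded distance. In particular, $\|\Delta\|_{\infty\to\infty}=O(1)$. Set
$$A=(I+\delta\Delta)^{1/2},\qquad x=\sum_{q=0}^N(\rho\delta)^qa_q.$$
The entries of $x$ on $M_q$ equal $X_q=(\rho\delta)^q/\sqrt{m_q}$, so $X_{q+1}=tX_q$ with $t=\rho\delta\sqrt\ell$. Take $h_p=\vartheta X_p$, and write $F_p=\bigcup_{q<p}M_q$.

*The run.* We claim that, for $1\le p\le N$,
$$F_p\cup B_p\subseteq S^p\subseteq F_p\cup B_p\cup(\text{levels }p+2,p+4,\dots).\tag{3.8}$$
Let $0\le p<N$, and assume (3.8) up to time $p$. Recall that $S^0=\emptyset$.

For $0\le s\le p$, (2.1) gives $r^s=-\delta\Delta r^s$ on $S^s$, while $r^s=x$ elsewhere. For small $\delta$, it follows that $\|r^s\|_\infty=X_s$ and $r^s=(\rho\delta)^sa_s+O(X_{s+1})$. Therefore
$$z^s=x+\delta(\rho\delta)^s\Delta a_s+O(\delta X_{s+1}).$$
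By parity, $\Delta a_s$ vanishes on $S^s\setminus F_s$. On that set we also have $|x_i|\le tX_{s+1}$. Thus
$$x_i^s=O(\delta X_{s+1})\quad(i\notin F_s),\qquad x_i^s=x_i+O(X_{s+1})\quad(i\in F_s).\tag{3.9}$$
Since $t\ge480\delta$, condition (3.6) gives $\sum_{j\le p}|c_j|X_{p+1-j}\le120\,\alpha X_{p+1}$.

For $i\in F_p$, (3.1) and (3.9) now yield
$$\frac{u_i^p}{\alpha X_{p+1}}\ge\frac1{2\alpha t^2}-O(1)>\vartheta,$$
because $\alpha t^2=O(\delta)$. For $i\notin F_p$, they yield
$$u_i^p/\alpha=x_i+\delta(\rho\delta)^p(\Delta a_p)_i+O(\delta X_{p+1}).$$
Up to $O(\delta)$, the normalized scores are therefore as follows.

| Location of $i$ | $u_i^p/(\alpha X_{p+1})$ |
|---|---|
| $M_p$ | $1/t$ |
| $B_{p+1}$ | $\psi_*/\rho$ |
| $M_{p+1}$ | $(\rho+\varphi_1)/\rho$ |
| $B_q$, $q\le p$ | at most $\psi_*/(\rho\ell)$ in modulus |
| levels $p+2,p+4,\dots$ | $0$ |

By (3.7), for small $\delta$ the first two rows are selected and the other three are not. This proves (3.8) at time $p+1$.

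*Counting.* By (3.8), $2m_{p+1}\le D_p\le5m_{p+1}$. The excesses are thus positive and decreasing, and $\sum D_ph_p^2=O(1)$. Lemma 3.3 gives a signal of norm $O(1)$ whose error at time $N$ is at least $\|x_{M_N}\|=(\rho\delta)^N$. □

**3.3. Analysis of the algorithms.** We begin with the improved guarantee.

**Theorem 3.6.** *For every $K\ge1$ there are $\delta_0,C>0$ with the following property. Suppose that*
$$\delta_{3k}\le\delta\le\delta_0,\qquad|\alpha-1|\le K\delta,\qquad0\le\beta\le K\delta^2,\qquad0\le\gamma\le K\delta^3,$$
*where $\delta>0$. Let $y=Ax+v$, $S=\mathscr L_k(x)$ and $v'=v+Ax_{\overline S}$. Then A²HTP, from any $k$-sparse initial points, satisfies*
$$\|x_S-x^p\|\le C_1(\kappa\delta+C\delta^2)^p\max_{-2\le j\le0}\|x_S-x^j\|+C\|v'\|,$$
*where $C_1$ depends only on $K$ and $\delta$.*

*Proof.* Replace $(x,v)$ by $(x_S,v')$. Implied constants depend only on $K$. Write $\mu=\kappa\delta+C\delta^2$.

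*Step 1: an envelope.* Put $V_p=\max_{1\le q\le p}(\eta\delta)^{p-q}e_q$, where $\eta\in(0,1)$. By Lemma 3.1, there is an absolute $C_0\ge1$ such that
$$V_{p+1}\le C_0\delta V_p+C_0\nu\qquad(p\ge3)$$
whenever $\delta$ is small in terms of $K$ and $\eta$. Fix $\eta=1/(6C_0)$.

Once $V_p<\nu/\delta^2$, this inequality persists. Consider the times $p\ge3$ before it occurs. At these times $V_{p+1}\le2C_0\delta V_p$. Call such a time $p\ge4$ *good* if $V_p=e_p$. At a good time,
$$e_{p-1}=O(e_p/\delta),\qquad e_{p-2}=O(e_p/\delta^2),\qquad\nu\le\delta^2e_p.\tag{3.10}$$

*Step 2: consecutive good times.* Relabel an interval of good times as $1,\dots,N$. We show that
$$e_N\le3\mu^{N-1}e_1.\tag{3.11}$$
We may assume $N\ge2$ and $e_N>0$. Within the interval $e_{p+1}=O(\delta)e_p$, so all these errors are positive.

Use the sets (2.3). We have $\|x_{U_{p+1}}\|^2\le\sum_{q=p+1}^Ne_q^2=O(\delta^2)e_p^2$. Together with (2.2), this gives $\|r^p-x_{M_p}\|=O(\delta)e_p$. Thus $a_p=x_{M_p}/\|x_{M_p}\|$ is defined, and
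$$\|r^p-e_pa_p\|+\|x_{M_p}-e_pa_p\|=O(\delta)e_p.\tag{3.12}$$

For $p\ge2$, Lemma 2.3 lets us choose $B_p\subseteq T_p$ with $n_p=\min(|U_p|,2|M_p|)$ elements. Let $b_p$ be supported on $B_p$, with entries $\pm\sqrt{|M_p|}/n_p$ having the signs of $u^{p-1}$. Every index of $B_p$ is selected at time $p$, and no index of $M_p$ is. Hence
$$\langle a_p,u^{p-1}\rangle\le\sqrt{|M_p|}\min_{i\in B_p}|u_i^{p-1}|\le\langle b_p,u^{p-1}\rangle.\tag{3.13}$$

Let $W=M_p\cup B_p$. Then $\|x_{B_p}\|=O(\delta^2)e_{p-1}$ and $\|x_W\|=O(\delta)e_{p-1}$. Lemma 2.2 and (3.10) give
$$\|(z^{p-1-j})_W\|=O(\delta^{1-j})e_{p-1}\qquad(j=0,1,2).$$
By (2.1) and the assumptions on the parameters, $\|(u^{p-1}-z^{p-1})_W\|=O(\delta^2)e_{p-1}$. Using (3.12), we obtain
$$\|(u^{p-1}-e_pa_p-e_{p-1}Ea_{p-1})_W\|=O(\delta^2)e_{p-1}.$$
Substitution in (3.13) gives
$$e_p/e_{p-1}\le\langle b_p-a_p,Ea_{p-1}\rangle+O(\delta^2).$$
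By Lemma 3.2, these $N-1$ ratios sum to at most $N\mu$ when $C$ is large enough. The arithmetic–geometric mean inequality gives (3.11), since $(N/(N-1))^{N-1}<3$.

*Step 3: joining the intervals.* Across a maximal interval of $N$ good times, including the step into it, $V$ is multiplied by at most $6C_0\mu^N$. At each remaining time under consideration it is multiplied by $\eta\delta\le\mu/(6C_0)$. Every maximal interval except possibly the first is preceded by such a time. Hence
$$e_p\le6C_0\mu^{p-3}V_3+\nu/\delta^2\qquad(p\ge3).$$
By Lemma 3.1, $V_3=O(e_*+\nu)$. Inserting this bound into (3.2) reduces the coefficient of $\nu$ to $O(1/\delta)$, and a second insertion reduces it to $O(1)$. The times $p\le3$ are covered by Lemma 3.1, and only $C_1$ changes in the first term. □

Theorem 3.6 covers HTP. It also covers the parameter formulas of [5, (3.16)] with, for example, $\gamma=3\delta^3$. Its constant cannot be improved.

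**Theorem 3.7.** *For every $\rho<\kappa$ there is $\delta_0>0$ such that, for all $0<\delta\le\delta_0$, all $d\ge0$, all $0<\alpha\le1/\delta$ and all $\beta_1,\dots,\beta_d\ge-1/2$, A$^d$HTP satisfies*
$$\tau(\delta)\ge\rho\delta.$$
*Consequently, both the factor of HTP and the infimum of the factors over this class equal $(\kappa+o(1))\delta$ as $\delta\to0$.*

*Proof.* We may assume $\rho>1$. If (3.6) holds, apply Lemma 3.5. If it fails for some $j$, take $\ell=120^2$, $R=40^2$ and $t=240\delta$. For small $\delta$, all hypotheses of Lemma 3.4 hold, and $\tau(\delta)\ge2\delta$. The last assertion follows from Theorem 3.6. □

**Theorem 3.8.** *There are absolute constants $\delta_0,C>0$ such that, for $0<\delta\le\delta_0$, $\alpha\in[1/2,2]$ and $\beta,\gamma\in[0,1/4]$, A²HTP satisfies*
$$C^{-1}\Phi\le\tau(\delta)\le C\Phi,\qquad\Phi=\delta+(\beta\delta)^{1/2}+(\gamma\delta)^{1/3}.$$

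*Proof.* If $\mu$ is a large constant multiple of $\Phi$, then $\delta/\mu+(\beta+\gamma)\delta/\mu^2+\gamma\delta/\mu^3$ is small. Induction in (3.2) gives the upper bound.

Theorem 3.7 gives $\tau(\delta)\ge\delta$. For $j=1,2$, we show that $\tau(\delta)\ge\sigma:=(|c_j|\delta/200)^{1/(j+1)}$. We may assume $\sigma\ge\delta$. Put
$$R=\lceil(20\sigma/\delta)^2\rceil,\qquad\ell=\lceil(8R)^{1/(j+1)}\rceil,\qquad t=\sigma\sqrt\ell.$$
Then $\ell\ge8$, $20\sigma\le\delta\sqrt R\le21\sigma$ and $8R\le\ell^{j+1}\le64R$. Thus
$$t^{j+1}\le|c_j|\delta\sqrt R/25\le\sigma.$$
Both $\sigma$ and $t$ tend to zero with $\delta$, uniformly in the parameters. So Lemma 3.4 applies and gives $\tau(\delta)\ge\sigma$. The lower bound follows because $|c_2|=\gamma$ and $\beta\le|c_1|+\gamma$. □

The example of Lemma 3.5 works because thresholding erases the useful part of the past iterates. Algorithm 3.2 retains that part.

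**Theorem 3.9.** *Let $\kappa'=(1+\sqrt2)/2$. There are absolute constants $\delta_0,C>0$ such that, if $0<\delta\le\delta_0$, $\delta_{3k}\le\delta$, $x$ is $k$-sparse and $y=Ax$, then Algorithm 3.2 satisfies*
$$\|x-x^N\|\le2\delta^{-1/2}\big(\kappa'\delta(1+C\delta)\big)^N\|x\|\qquad(N\ge0).$$

*Proof.* Put $\mu=\kappa'\delta(1+C\delta)$ and $\lambda=\delta^2/(4\mu^2)$. Take $\delta$ small enough that $\mu\le2\delta$. Implied constants are absolute and independent of $C$.

Use (2.3) on the window $0,\dots,N$, with $S^0=\emptyset$. Set $a_p=\mu^{-p}x_{M_p}$ and $Z=\sum_{p=0}^N\|a_p\|^2$. Summing a geometric series and using (2.2), we get
$$\sum_p\mu^{-2p}\|x_{U_{p+1}}\|^2=O(\delta^2)Z,\qquad\sum_p\|\mu^{-p}r^p-a_p\|^2=O(\delta^2)Z.\tag{3.14}$$

For $p\ge1$, choose $|M_p|$ indices of $T_p$. By the selection rule, they support a vector $b_p$ with $\|b_p\|\le\|a_p\|$ and $\langle b_p-a_p,u^{p-1}\rangle\ge0$. Unrolling the recursion gives
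$$u^{p-1}=\omega_px+\sum_{0\le2j\le p-1}(\delta/2)^{2j}Er^{p-1-2j},\qquad1\le\omega_p\le2.$$
Insert this in the last inequality, divide by $\mu^p$ and sum over $p$. By (3.14) and Cauchy–Schwarz,
$$Z\le\|x\|^2+\frac Y\mu+O(\delta)Z,\qquad Y=\sum_{p,j}\lambda^j\langle b_p-a_p,Ea_{p-1-2j}\rangle.\tag{3.15}$$

Let $a=\sum a_p\zeta^p$, $b=\sum b_p\zeta^p$ and $g=\zeta/(1-\lambda\zeta^2)$. Since $\operatorname{Re}g=(1-\lambda)|g|^2\cos\theta$,
$$Y=[\operatorname{Re}\langle\bar gb-(\operatorname{Re}g)a,Ea\rangle]\le\delta\big[\|b-(1-\lambda)(g\cos\theta)a\|\cdot\|ga\|\big].$$
The function $g\cos\theta=(1+\zeta^2)/(2-2\lambda\zeta^2)$ has only nonnegative frequencies, and $b_p\perp a_q$ for $q\le p$. Hence $[\langle b,(g\cos\theta)a\rangle]=0$. Moreover,
$$\|a\|^2=Z,\qquad[\|b\|^2]\le Z,\qquad[|g|^2]=\frac1{1-\lambda^2},\qquad[|g\cos\theta|^2]=\frac1{2(1-\lambda)}.$$
Cauchy–Schwarz now gives
$$Y\le\delta\,\Gamma(\lambda)Z,\qquad\Gamma(\lambda)=\sqrt{\frac{3-\lambda}{2(1-\lambda^2)}}.$$

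The function $\Gamma$ has its minimum $\kappa'$ at $3-2\sqrt2=1/(4\kappa'^2)$. Thus $\Gamma(\lambda)=\kappa'+O(C^2\delta^2)$. Choose $C$ large and then $\delta_0$ small. Inequality (3.15) becomes $Z\le\|x\|^2+(1-\delta)Z$. Finally, (2.2) gives $e_N\le2\mu^N\sqrt Z$. □

## 4. Analysis of the Results

The leading constant in [5, Theorem 3.4] can be lowered from about $2.60$ to $\kappa=1.2160\ldots$, and no further within the class of Theorem 3.7. The parameters $(\alpha,\beta,\gamma)=(1.04,0.089,0.09)$ used in the experiments of [5] have a worst-case factor of order $\delta^{1/3}$, whereas HTP has one of order $\delta$. A two-step memory does improve the leading constant when it is kept before thresholding, although the gain we prove is under one percent.

The examples satisfy $\|A^TA-I\|\le\delta$, so the lower bounds hold under restricted isometry assumptions of every order. Their matrices are square. Adjoining a wide direct summand with $\delta_{3k}\le\delta$ and zero signal makes $m/n$ arbitrarily small without changing the run.

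All statements concern small $\delta$ and the worst case uniformly in $k$. In the examples, $k$ grows exponentially with the number of iterations. The results therefore do not conflict with gains observed on random instances. We have not optimized $\delta_0$, and we make no claim about varying coefficients or about the algorithm A²IHT of [5], which has no pursuit step.
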